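# Sublinear Discrete Sampling via Continuous Intermediates: The Optimal Exponent for Diffuse Dobrushin Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based samplers for a distribution $\pi\propto e^{U}$ on $\{-1,1\}^d$ differentiate an extension of the energy $U$ to the solid cube. We ask how much is gained by evaluating this gradient at continuous intermediates as well as at discrete states. We assume only that the extension has bounded, continuous partial derivatives, and we count gradient evaluations together with energy evaluations at discrete states. Consider targets that satisfy Dobrushin's condition and whose interaction matrix has Frobenius norm at most $d^{1/3}$, a class that contains the high-temperature mean-field models. Their query complexity is $d^{1+o(1)}$ without intermediates and $d^{2/3+o(1)}$ with them. Both lower bounds hold for all randomized adaptive algorithms. For every Dobrushin target, $d^{3/4+o(1)}$ queries suffice. The same budget simulates a sweep of block Gibbs sampling at any temperature, provided the total interaction at each site is bounded. The lower bound with exponent $2/3$ uses extensions with large second derivatives. A bound of $d^{1/3-o(1)}$ holds even with Lipschitz gradients and energy evaluations at arbitrary points.

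## 1. Introduction

Many discrete distributions are specified by a differentiable program. One backward pass through the program returns $d$ partial derivatives, while a black-box Gibbs sweep takes about $d$ forward passes. Gibbs-with-Gradients (Grathwohl et al., 2021) and discrete Langevin samplers (Zhang et al., 2022) exploit this gap by evaluating the gradient at the current discrete state. Li and Zhang (2026) also evaluate it at a *continuous intermediate* inside the cube. They report faster convergence, and suggest that multi-step or adaptive intermediates could help further.

Their analysis leaves open whether intermediates can improve the dependence on dimension, and how far any such scheme can go. The obstacle is that the target does not determine its extension. The gradient at any given point can be unrelated to the energy differences that a sampler needs.

We answer both questions without assuming that the gradient approximates those differences. Throughout, the variables are binary and the extension has bounded partial derivatives. Our contributions are the following.

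- **A sublinear sampler.** Under Dobrushin's condition, $(d^{2/3}+\sqrt{dF})\,d^{o(1)}$ queries give a sample whose total variation error is smaller than every power of $1/d$. Here $F\le\sqrt d$ bounds the Frobenius norm of the interaction matrix. With bounded interactions at any temperature, $d^{3/4+o(1)}$ queries simulate a block Gibbs sweep.
- **Intermediates are necessary.** Every algorithm that queries only discrete states needs $d^{1-o(1)}$ queries, even for product targets.
- **The exponent $2/3$ is optimal when $F\le d^{1/3}$.** Every algorithm that evaluates gradients in the cube and energies at discrete states needs $d^{2/3-o(1)}$ queries on some mean-field target. This covers all multi-step and adaptive choices of intermediates.

## 2. Preliminaries

Let $\Theta=\{-1,1\}^d$ and $K=[-1,1]^d$. The target is $\pi(x)=e^{U(x)}/Z$ on $\Theta$, where $U\in C^1(K)$. We write $\mu_m$ for the product measure on $\Theta$ with mean $m\in K$.

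**Local Fields and Interactions** Let $f(m)=\mathbb E_{\mu_m}U$, the multilinear polynomial that agrees with $U$ on $\Theta$. Its derivatives are the *local fields*:
$$\pi(x_i=1\mid x_{-i})=\tfrac12\big(1+\tanh\partial_if(x)\big).$$
The *interaction matrix* $A_{ij}=\max_{x\in\Theta}|\partial_i\partial_jf(x)|$ is symmetric with zero diagonal. Changing $x_j$ moves the conditional law of $x_i$ by at most $A_{ij}$ in total variation. Both $\nabla f$ and $A$ depend only on $\pi$. Neither is given to the algorithm.

**Query Models** A *discrete query* returns $U(x)$ and $\nabla U(x)$ at a point $x\in\Theta$. An *intermediate query* returns $\nabla U(z)$ at a point $z\in K$. Gibbs-with-Gradients and the discrete Langevin samplers use only discrete queries. The samplers of Li and Zhang (2026) use both kinds.

**Notation** We put $\ell=\log d$ and take $d$ large. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Scalar functions act on vectors coordinatewise, and $\odot$ is the coordinatewise product. A quantity is *negligible* if it is $O(d^{-b})$ for every fixed $b$. A *$\lambda$-random set* contains each coordinate independently with probability $\lambda$.

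## 3. Discrete Sampling via Self-Correcting Intermediates

The sampler first learns the local fields from gradients at intermediates. It then uses them as a proposal for block updates.

### 3.1. The Limitation of Discrete Queries

Fix a smooth $\phi:\mathbb R\to[-1,1]$ with $\phi(t)=\operatorname{sign}(t)$ for $|t|\ge1/4$. The extensions $U(z)$ and $U(\phi(z))$ define the same target, but the second has zero gradient at every discrete state. A discrete query then reveals a single number. The gradient cannot vanish along whole edges of the cube in this way, because it must integrate to the energy differences.

### 3.2. Continuous Intermediates via a Residual Walk

Set $k=d^{2/3}$ and $p=k/d$. Given $m'\in K$, draw $x\sim\mu_{m'}$ and a $p$-random set $S$. Form $z$ by replacing the coordinates of $x$ in $S$ with independent uniform points of $[-1,1]$, and let
$$g=\frac{1-p}{p}\,\mathbf 1_S\odot\nabla U(z).\tag{1}$$
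We will see that $\mathbb Eg=\nabla f(m')+\nabla R(m')$ for a multilinear function $R$ of size $O(k)$. This only bounds the bias at a fixed interior point by $O(k)$, and we need accuracy about $\sqrt k$.

The bias is the gradient of a bounded function, so it cannot keep opposing the direction in which we move. We therefore move $m'$ along the error of the current estimate $a$. That error is unknown, but two energy values give a random step in its direction. For a base point $m$, draw $\xi,\xi'\sim\mu_m$ independently and set
$$D_a=U(\xi)-U(\xi')-\langle a,\xi-\xi'\rangle,\qquad \rho(t)=\sqrt{k+t^2},$$
$$y=\begin{cases}\xi&\text{with probability }(1+\rho'(D_a))/2,\\ \xi'&\text{otherwise.}\end{cases}\tag{2}$$
The step $y-m$ is mostly noise. Because $R$ is multilinear, this noise has little effect on the expectation of $R$. Algorithm 1 in Appendix B averages (1) along the resulting walk.

### 3.3. Discrete Updates from the Estimated Fields

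Let $P_\lambda$ be the block Gibbs kernel that draws a $\lambda$-random set $T$ and resamples $x_T$ from $\pi(\cdot\mid x_{T^c})$. A *sweep* consists of $\lceil1/\lambda\rceil$ steps.

Suppose that $\|a-\nabla f(x)\|^2\ll1/\lambda$. The product measure with fields $a_T$ is then a good rejection-sampling proposal for the block. A squared error near $d^{2/3}$ thus permits a sweep with about $d^{2/3}$ energy values, which matches the cost of learning $a$.

## 4. Conclusions

For Dobrushin targets, continuous intermediates give a polynomial saving under every extension with bounded partial derivatives. When the interactions are diffuse, the worst-case saving is exactly $d^{1/3+o(1)}$ in our query model. The results are theoretical, and we report no experiments. Appendix B states them, and Appendices C–F prove them.

## A. Related Work

**Gradient-based Discrete Sampling** Li and Zhang (2026) give bias bounds that contain the normalizing constant, and a convergence bound based on minorization. These do not separate samplers by their dependence on $d$. Sun et al. (2022) obtain $d^{1/3}$ scaling on product targets using exact energy differences. Bach and Saremi (2025) and Gissler et al. (2026) prove contraction under mean-field conditions, which for exact local fields read $\max_{ij}A_{ij}=O(1/d)$. The latter paper removes the dependence on the extension by using those fields, at a black-box cost of $d+1$ energy values per step. Our matching bounds cover this regime and account for the cost of obtaining the fields.

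**Parallel Gibbs Sampling** Liu and Yin (2021) and Lee (2023) reduce the parallel depth of Gibbs sampling for explicitly given models. We take from Lee the idea of updating random blocks by rejection from a product measure. The reference-point form of approximate rejection sampling follows Fan et al. (2023).

**Gradient Estimation** Writing a finite difference as a derivative at a random interior point is familiar from discrete gradient estimation (Andriyash et al., 2018). Controlling averaged gradients through a telescoping sum of function values is related to Cutkosky et al. (2023). The new step here is the residual walk, which controls a bias that the algorithm cannot observe.

**Query Lower Bounds** Chewi et al. (2024) and Chatterji et al. (2022) prove lower bounds for continuous sampling with exact and noisy gradients, respectively. For potentials on $\mathbb R^d$ with a known minimizer and Hessian between $I$ and $2I$, $d^{o(1)}$ queries suffice at constant accuracy (OpenAI, 2026). Theorem 6(iii) shows that this fails after restriction to $\Theta$, even when the restricted target satisfies Dobrushin's condition.

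## B. Theoretical Analysis

We first bound the error of the estimated fields, then give the sampling guarantees, and finally the lower bounds.

**Assumption 1.** *$|\partial_iU(z)|\le L$ for all $i$ and all $z\in K$.*

**Assumption 2.** *$\sum_jA_{ij}\le\beta$ for all $i$, and $\|A\|_{\mathrm F}\le F$.*

By *Dobrushin's condition* we mean $\beta<1$. One may always take $F\le\beta\sqrt d$, and we do so. Assumption 1 implies $|\partial_if|\le L$ on $K$. Algorithms know $L,\beta,F$. The numbers $L,\beta>0$ are fixed, and constants $c,C$ may depend on them and on the exponent $\gamma$ below.

### B.1. Estimating the Local Fields

> **Algorithm 1: Field Estimation via Self-Correcting Intermediates**
>
> **Input:** a base point $m$ with $\|m\|_\infty\le\tanh L$.
>
> Set $\eta=1/k$, $\varepsilon=1/(\sqrt k\,\ell^2)$, $N=\lceil k\ell\rceil$, $\kappa=(1-\tanh L)/2$, $a_0=0$ and $m_0=m$.
>
> For $j=0,\dots,N-1$:
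> 1. Draw $g_j$ from (1) with $m'=m_j$.
> 2. Independently draw $y_j$ from (2) with $a=a_j$.
> 3. Set $a_{j+1}=(1-\eta)a_j+\eta g_j$ and $m_{j+1}=m_j+\varepsilon(y_j-m)$.
> 4. If $\|m_{j+1}-m\|_\infty>\kappa$, stop and return $0$.
>
> **Output:** $a_N$.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 makes $O(d^{2/3}\log d)$ queries, and its output $a$ satisfies*
$$\mathbb E\|a-\nabla f(m)\|\le C\big(d^{1/3}\log^2d+F\big).$$

The theorem needs no bound on the second derivatives of the extension, and it allows $\beta\ge1$.

### B.2. Sampling with Sublinearly Many Queries

**Theorem 4.** *Let Assumptions 1 and 2 hold with $\beta<1$, and fix $\gamma>0$. There is an algorithm that makes*
$$O\big((d^{2/3}+\sqrt{dF})\,d^{\gamma}\big)$$
*discrete and intermediate queries and whose output is at negligible total variation distance from $\pi$. In particular, $O(d^{3/4+\gamma})$ queries suffice.*

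**Theorem 5.** *Let Assumptions 1 and 2 hold with any fixed $\beta$. Fix $\gamma\in(0,1/8)$ and let $\lambda=d^{-3/4-\gamma}$. From any initial state, a sweep of $P_\lambda$ can be simulated with $O(d^{3/4+2\gamma})$ discrete and intermediate queries, up to negligible total variation error.*

Both algorithms use polynomially many arithmetic operations. Theorem 5 bounds the cost of a sweep and makes no claim about mixing at low temperature.

### B.3. Lower Bounds

**Theorem 6.** *Fix $L,\beta>0$. Consider any randomized adaptive algorithm with one of the following budgets:*

i. *at most $d/\log^3d$ discrete queries;*

ii. *at most $d^{2/3}/\log^5d$ discrete and intermediate queries;*

iii. *at most $d^{1/3}/\log^3d$ evaluations of $(U,\nabla U)$ at arbitrary points of $\mathbb R^d$.*

*Then there is a $C^\infty$ energy, satisfying Assumption 1 and $\max_{ij}A_{ij}\le\beta/d$, on which the output is at total variation distance $1-o(1)$ from $\pi$. In (i) the target is a product measure. In (i) and (iii), $\sup_{\mathbb R^d}\|\nabla^2U\|=o(1)$.*

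Subtracting $\|z\|^2/2$ from $U$ leaves $\pi$ unchanged. The bounds (i) and (iii) therefore also hold for strongly concave extensions with condition number $1+o(1)$. These meet the smoothness and concavity assumptions of Li and Zhang (2026).

Ordinary Gibbs sampling uses $O(d\log d)$ discrete queries when $\beta<1$. Together with Theorems 4 and 6, this determines both exponents.

**Corollary 7.** *Fix $L>0$ and $\beta\in(0,1)$. Over energies satisfying Assumptions 1 and 2 with $F=d^{1/3}$, the worst-case number of queries needed to sample within total variation distance $1/10$ is*
$$d^{1+o(1)}\ \text{ with discrete queries only},\qquad d^{2/3+o(1)}\ \text{ with intermediate queries as well}.$$
*The same holds for the mean-field subclass $\max_{ij}A_{ij}\le\beta/d$.*

## C. Auxiliary Lemmas

We use two published inequalities. For $B\subseteq\Theta$, define the convex distance
$$d_T(x,B)=\sup_{w\ge0,\,\|w\|\le1}\ \min_{y\in B}\sum_jw_j\mathbf 1\{x_j\ne y_j\}.$$
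Then
$$\nu(B)\,\nu\big(d_T(\cdot,B)\ge t\big)\le e^{-ct^2}\tag{3}$$
holds for every product measure $\nu$ (Talagrand, 1995), and for $\nu=\pi$ when $\beta<1$ (Paulin, 2014).

When $\beta<1$ and the local fields are bounded by $L$, entropy tensorizes approximately (Marton, 2019). That is, for every probability measure $\nu$,
$$\mathrm{KL}(\nu\|\pi)\le C\sum_i\mathbb E_{x\sim\nu}\,\mathrm{KL}\big(\nu(\cdot\mid x_{-i})\,\|\,\pi(\cdot\mid x_{-i})\big).\tag{4}$$

Write $\Delta_a(x)=\|\nabla f(x)-a\|$. The Efron–Stein inequality gives $\operatorname{Var}_{\mu_m}(\partial_if)\le\sum_jA_{ij}^2$, so
$$\mathbb E_{\mu_m}\Delta_a^2\le F^2+\|\nabla f(m)-a\|^2.\tag{5}$$

**Lemma 8.** *If $\nu$ satisfies (3), then $\nu(\Delta_a\le s)\,\nu(\Delta_a>s+2\beta t)\le e^{-ct^2}$ for all $s,t\ge0$.*

*Proof.* Let $w$ be the unit vector along $\nabla f(x)-a$. For every $y\in\Theta$,
$$\Delta_a(x)-\Delta_a(y)\le\langle w,\nabla f(x)-\nabla f(y)\rangle\le2\sum_j(A|w|)_j\mathbf 1\{x_j\ne y_j\}.$$
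Since $\|A\|\le\beta$, the claim follows from (3) with $B=\{\Delta_a\le s\}$. ∎

**Lemma 9.** *There is a procedure that takes $(x,T,a)$, makes $d^{o(1)}$ discrete queries, and has the following property for every fixed $C_0$. Suppose that $|\partial_if(x')-a_i|\le e_i$ for all $i\in T$ and all $x'\in\Theta$ that agree with $x$ outside $T$. If $\sum_{i\in T}e_i^2\le C_0$, the output is at negligible distance from $\pi(\cdot\mid x_{T^c})$.*

*Proof.* Let $\nu$ be the product measure on $\{-1,1\}^T$ with mean $\tanh a_T$, and let $H(y)=U(x_{T^c},y)-\langle a_T,y\rangle$. The conditional law is proportional to $e^H\nu$.

Put $t=\ell^{2/3}$ and draw $y_0\sim\nu$. Draw up to $\lceil e^{5t}\rceil$ further points $y\sim\nu$, accepting each with probability $\min\{1,e^{H(y)-H(y_0)-2t}\}$. Return the first accepted point, or $y_0$ if there is none.

Let $B=\{|H-\mathbb E_\nu H|\le t\}$. McDiarmid's inequality gives $\nu(B^c)\le2e^{-t^2/(2C_0)}$ and $\mathbb E_\nu e^{2(H-\mathbb E_\nu H)}\le e^{2C_0}$. Thus all draws lie in $B$ except with negligible probability. By Cauchy–Schwarz and Jensen, the conditional law also gives $B^c$ negligible mass.

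For draws in $B$, the acceptance probability is proportional to $e^{H(y)}$ and is at least $e^{-4t}$. So some point is accepted except with negligible probability, and it has the conditional law restricted to $B$. ∎

**Lemma 10.** *Let $T$ be $\lambda$-random and let $M\ge1$. Let $b_j\in[0,M]$ be determined by $T\cap\{1,\dots,j-1\}$. For all $\gamma,t>0$,*
$$\mathbb P\Big(\sum_{j\in T}b_j\ge tM\ \text{ and }\ \lambda\sum_jb_j\le d^{-\gamma}\Big)\le e\,d^{-\gamma t}.$$

*Proof.* By convexity and successive conditioning,
$$\mathbb E\exp\Big(\frac sM\sum_{j\in T}b_j-\frac{\lambda(e^s-1)}M\sum_jb_j\Big)\le1.$$
Take $e^s=d^\gamma$ and apply Markov's inequality. ∎

**Lemma 11.** *If $\beta<1$ and $\lambda=o(1)$, then $\lceil\ell^2/\lambda\rceil$ steps of $P_\lambda$ bring any initial state to negligible distance from $\pi$.*

*Proof.* Take two states that differ only at $i$, and use the same $T$ for both. They coalesce if $i\in T$.

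Otherwise, run Gibbs samplers for the two conditional laws on $T$, coupling each update optimally. A stationary law of this pair couples the two conditional laws. Its disagreement probabilities satisfy $p_j\le A_{ji}+\sum_{l\in T}A_{jl}p_l$, so
$$\sum_{j\in T}p_j\le\sum_{n\ge1}\ \sum_{j_1,\dots,j_n\in T}A_{ij_1}A_{j_1j_2}\cdots A_{j_{n-1}j_n}.$$
Because $A$ has zero diagonal, the expectation over $T$ is at most $\lambda\beta+\lambda^2/(1-\beta)$. The expected Hamming distance after one step is therefore at most $1-\lambda(1-\beta)/2$. Path coupling (Bubley and Dyer, 1997) completes the proof. ∎

## D. Proof of Theorem 3

Put $h=\nabla f(m)$ and $h_j=\nabla f(m_j)$. Let $\tau$ be the first $j$ with $\|m_j-m\|_\infty>\kappa$, and $\tau=\infty$ if there is none. Since $2\varepsilon<\kappa$, all points $m_j$ that the algorithm computes lie in $K$. We write $\mathbb E_j$ for expectation given the first $j$ iterations.

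**The bias is a gradient.** Let $G(m')=\mathbb EU(z)$ with $z$ as in (1). This function is multilinear in $m'$. By the fundamental theorem of calculus,
$$\partial_iG(m')=\frac{1-p}2\,\mathbb E\big[U(z^{i\leftarrow1})-U(z^{i\leftarrow-1})\big]=(1-p)\,\mathbb E[\partial_iU(z)\mid i\in S]=\mathbb Eg_i.$$
Let $R=G-f$. Since $\mathbb E\|z-x\|_1=pd=k$ and $d/p=k^2$,
$$\mathbb E_jg_j=h_j+\nabla R(m_j),\qquad\sup_K|R|\le Lk,\qquad\mathbb E_j\|g_j\|^2\le L^2k^2.\tag{6}$$

**The drift is a gradient.** Define $\Psi(a)=\frac12\mathbb E\rho(D_a)$. Since $0\le\rho''\le k^{-1/2}$, the function $\Psi$ is convex and $\nabla^2\Psi\preceq k^{-1/2}I$. Equation (2) gives
$$\mathbb E_j[y_j-m]=\tfrac12\mathbb E_j\big[\rho'(D_{a_j})(\xi-\xi')\big]=-\nabla\Psi(a_j).\tag{7}$$
The point $y_j$ is one of two draws from $\mu_m$, so its conditional density with respect to $\mu_m$ is at most $2$.

Write $f(x)=f(m)+\langle h,x-m\rangle+H(x)$. The function $H$ has only terms of degree at least two in $x-m$. By orthogonality under $\mu_m$,
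$$2\operatorname{Var}H\le\sum_i\operatorname{Var}(\partial_if)\le F^2.$$
Hence $D_a$ differs from $\langle h-a,\xi-\xi'\rangle$ by at most $F$ in $L^1$. The variables $\xi_i-\xi_i'$ are independent, symmetric and bounded, and their variances are bounded below. Khintchine's inequality therefore yields
$$c\|a-h\|-F\le2\Psi(a)\le\sqrt k+\sqrt2\,\|a-h\|+F.\tag{8}$$

**The walk rarely stops.** Exchanging $\xi_i$ and $\xi_i'$ reverses the sign of $\xi_i-\xi_i'$ and changes $D_a$ by at most $4(L+|a_i|)$. Thus
$$|\partial_i\Psi(a)|\le2(L+|a_i|)/\sqrt k.$$
Except with negligible probability, each $i$ lies in at most $2pN$ of the sets $S$. In that case $\sum_j|a_{j,i}|\le\sum_j|g_{j,i}|\le2LN$.

By (7), the accumulated drift of each coordinate of $m_j$ is then at most $6L\varepsilon N/\sqrt k=O(1/\ell)$. The martingale part has increments at most $2\varepsilon$, and $N\varepsilon^2=O(\ell^{-3})$. Azuma's inequality and a union bound show that $\mathbb P(\tau\le N)$ is negligible.

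**The true fields move little.** On $\{\tau>j\}$, the law of $(y_0,\dots,y_{j-1})$ is at most $2^N\mu_m^{\otimes j}$. Draw $x$ from the product measure whose mean is $m_j$ clipped to $K$.

Under the reference law $\mu_m^{\otimes j}$, the coordinates of $x$ are independent. By Hoeffding's inequality, clipping changes their means from $m_i$ by a negligible amount. So (5) gives $\mathbb E\Delta_h(x)^2\le F^2+1$ under that law.

Apply Lemma 8 to the reference law and multiply by $2^N$. Under the actual law we obtain
$$\mathbb P\big(\tau>j,\ \Delta_h(x)>2(F+1)+2\beta t\big)\le2^{N+1}e^{-ct^2}.$$
On $\{\tau>j\}$, Jensen's inequality gives $\|h_j-h\|\le\mathbb E[\Delta_h(x)\mid m_j]$. Integrating the tail and using (8),
$$\mathbb E[\Psi(h_j);\tau>j]\le C(F+\sqrt N).\tag{9}$$

**One step of the walk.** Work on $\{\tau>j\}$. Multilinearity gives
$$\mathbb E_jR(m_{j+1})=\sum_{I\subseteq[d]}\varepsilon^{|I|}\,\partial_IR(m_j)\,c_I,\qquad c_I=\mathbb E_j\prod_{i\in I}(y_{j,i}-m_i).$$
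Each variance $1-m_{j,i}^2$ is at least $\kappa$. Parseval's identity under $\mu_{m_j}$ and (6) therefore give
$$\sum_I\kappa^{|I|}\big(\partial_IR(m_j)\big)^2\le L^2k^2.$$
Parseval's identity under $\mu_m$, applied to the density of $y_j$, gives $\sum_Ic_I^2\le2$. By Cauchy–Schwarz, the terms with $|I|\ge2$ total at most $\sqrt2\,Lk\varepsilon^2/\kappa$ in absolute value. With (7),
$$\mathbb E_jR(m_{j+1})\le R(m_j)-\varepsilon\langle\nabla R(m_j),\nabla\Psi(a_j)\rangle+Ck\varepsilon^2.\tag{10}$$

**One step of the estimate.** Convexity gives $\langle\nabla\Psi(a_j),h_j-a_j\rangle\le\Psi(h_j)-\Psi(a_j)$. With the Hessian bound and (6),
$$\begin{aligned}\mathbb E_j\Psi(a_{j+1})\le{}&(1-\eta)\Psi(a_j)+\eta\Psi(h_j)+\eta\langle\nabla R(m_j),\nabla\Psi(a_j)\rangle\\&+\frac{\eta^2}{2\sqrt k}\,\mathbb E_j\|g_j-a_j\|^2.\end{aligned}\tag{11}$$
The vector $a_j$ is a convex combination of $0,g_0,\dots,g_{j-1}$. By (6), the expectation of the last term on $\{\tau>j\}$ is at most $2L^2\eta\sqrt k$.

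**Cancelling the bias.** Define
$$V_j=\Psi(a_j)+\frac\eta\varepsilon\big(R(m_j)+Lk\big),$$
so that $0\le\Psi(a_j)\le V_j\le\Psi(a_j)+2L/\varepsilon$. Add $\eta/\varepsilon$ times (10) to (11). The inner products cancel, and (9) gives
$$\mathbb E[V_{j+1};\tau>j+1]\le(1-\eta)\,\mathbb E[V_j;\tau>j]+C\eta\big(F+\sqrt N+1/\varepsilon+k\varepsilon\big).$$
We have $V_0\le C\sqrt d$ and $(1-\eta)^N\le1/d$. Hence $\mathbb E[V_N;\tau>N]\le C(F+\sqrt k\,\ell^2)$. The lower bound in (8) proves the theorem, since stopping has negligible probability and causes error at most $L\sqrt d$. ∎

**Amplification.** We use the median device of Nemirovski and Yudin (1983). Run Algorithm 1 independently $\lceil\ell^2\rceil$ times. Among balls centered at an output and containing a majority of the outputs, take the smallest, and clip its center to $[-L,L]^d$.

By Markov's and Hoeffding's inequalities, a majority of the outputs lie within four times the bound of Theorem 3, except with negligible probability. The chosen center then lies within twelve times that bound. Thus $O(d^{2/3}\ell^3)$ queries give $a\in[-L,L]^d$ with
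$$\|a-\nabla f(m)\|\le C(d^{1/3}\ell^2+F)\tag{12}$$
except with negligible probability.

The restriction of $U$ to a face of $K$ satisfies both assumptions with the same $L$ and $\beta$. Its interaction matrix is entrywise at most the corresponding submatrix of $A$. So (12) also applies on faces.

## E. Proofs of Theorems 4 and 5

In both proofs, we couple the simulated chain with the exact chain and sum the errors over polynomially many steps. We discard events of negligible probability without further mention.

### E.1. Proof of Theorem 4

We first prove the bound $O(\Lambda^2d^\gamma)$, where $\Lambda^2=d^{2/3}+F^2$. Put $s=\Lambda\ell^2$.

**A mean-field proposal.** The map $a\mapsto\nabla f(\tanh a)$ sends $[-L,L]^d$ to itself. It is a $\beta$-contraction, because $\|\nabla^2f\|\le\|A\|\le\beta$ on $K$. Iterate it $\lceil\ell^2\rceil$ times from $0$, evaluating it by (12). The resulting $a$ is within $Cs$ of the fixed point, so $\|\nabla f(\tanh a)-a\|\le Cs$.

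Let $\mu=\mu_{\tanh a}$. By (5), $\mathbb E_\mu\Delta_a^2\le Cs^2$. The divergence between two spins with fields $b$ and $b'$ is at most $(b-b')^2/2$. Hence (4) gives $\mathrm{KL}(\mu\|\pi)\le Cs^2$.

**The proposal stays accurate.** Changing one coordinate changes $\log(\mu/\pi)$ by at most $4L$. Since $s^2\ge d^{2/3}$, McDiarmid's inequality gives a constant $C_1$ such that
$$B=\{x:\mu(x)\le e^{C_1s^2}\pi(x)\}$$
has a complement of negligible $\mu$-measure. With Markov's inequality, this implies $\pi(\Delta_a\le Cs)\ge\frac12e^{-C_1s^2}$. Lemma 8 now gives a constant $C_2$ with
$$\pi(\Delta_a>C_2s)\le e^{-(C_1+1)s^2}.$$

Run $P_\lambda$ from $X_0\sim\mu$, with $\lambda=d^{-\gamma/2}/\Lambda^2$. Since $\pi$ is invariant, at every time $t$,
$$\mathbb P\big(X_0\in B,\ \Delta_a(X_t)>C_2s\big)\le e^{C_1s^2}\pi(\Delta_a>C_2s)\le e^{-s^2}.$$

**Simulating a step.** At a state $x$ with $\Delta_a(x)\le C_2s$, take $e_i=|\partial_if(x)-a_i|+2\sum_{j\in T}A_{ij}$. Then $\sum_{i\in T}e_i^2\le\sum_{j\in T}b_j$, where
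$$b_j=2(\partial_jf(x)-a_j)^2+16\sum_{i\in T,\,i<j}A_{ij}\le8L^2+16.$$
We may assume $|T|\le d^{2/3}$, so $\lambda\sum_jb_j\le\lambda(2C_2^2s^2+16|T|)\le d^{-\gamma/4}$.

By Lemma 10, for every fixed $b$ there is a $C_0$ such that $\sum_{i\in T}e_i^2\le C_0$ with probability $1-O(d^{-b})$. The procedure of Lemma 9 does not depend on $C_0$, so it simulates the step with negligible error. By Lemma 11, $\lceil\ell^2/\lambda\rceil$ steps suffice. The total cost is $O(\Lambda^2d^\gamma)$.

**Larger interactions.** Since $\gamma$ is arbitrary, the theorem follows when $F^2\le d^{2/3}\ell$. Otherwise let $\lambda'=\sqrt d\,F^{-3/2}$, which satisfies $d^{-1/4}\le\lambda'=o(1)$, and run $P_{\lambda'}$.

By the Chernoff and McDiarmid inequalities, each block $T$ satisfies
$$\lambda'd/2\le|T|\le2\lambda'd,\qquad\sum_{i,j\in T}A_{ij}^2\le\lambda'^2F^2+\sqrt d\,\ell.$$
We abort if the size condition fails. Here $(\lambda'd)^{2/3}=\lambda'^2F^2=d/F\ge\sqrt d$. The bound already proved therefore samples each block with $O((d/F)d^{\gamma/2})$ queries. Lemma 11 calls for $\lceil\ell^2/\lambda'\rceil$ blocks, for a total of $O(\sqrt{dF}\,d^\gamma)$ queries. ∎

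### E.2. Proof of Theorem 5

Group the steps into epochs of length $\lceil d^{1/2+\gamma}\rceil$. A sweep is covered by $O(d^{1/4})$ epochs. At the start of an epoch, draw all its blocks and let $S$ be their union. The set $S$ is $\lambda'$-random with $\lambda'\sim d^{-1/4}$. By the Chernoff and McDiarmid inequalities,
$$d^{3/4}/2\le|S|\le2d^{3/4},\qquad\sum_{i,j\in S}A_{ij}\le\sqrt d\,\ell.$$
We abort if the size condition fails.

Apply (12), with base point $0$, to the face through the current state whose free coordinates are $S$. The squared Frobenius norm of its interaction matrix is at most $\beta\sqrt d\,\ell$. With $O(\sqrt d\,\ell^3)$ queries we obtain $\|a-h\|^2\le C\sqrt d\,\ell^4$, where $h\in\mathbb R^S$ is the field at the center of the face.

The bounded numbers $e_i=|a_i-h_i|+2\sum_{j\in S}A_{ij}$ dominate $|\partial_if-a_i|$ on the whole face, and $\sum_{i\in S}e_i^2\le C\sqrt d\,\ell^4$.

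Condition on $S$, on $a$ and on the state at the start of the epoch. Each single block is then a $(\lambda/\lambda')$-random subset of $S$, and
$$(\lambda/\lambda')\sum_{i\in S}e_i^2\le d^{-\gamma/2}.$$
As before, Lemmas 9 and 10 simulate each step with $d^{o(1)}$ queries and negligible error. An epoch costs $d^{1/2+\gamma+o(1)}$ queries, which proves the theorem. ∎

## F. Proof of Theorem 6

We draw the energy at random and show that its average total variation error is $1-o(1)$. The energy meets the stated conditions with probability $1-o(1)$, so some fixed admissible energy has the claimed error. The query budget is denoted by $q$.

### F.1. Common Tools

Let $u\sim\mathcal N(0,\delta^2I)$ and $v\sim\mathcal N(0,\zeta^2I)$ be independent, where $\zeta=0$ is allowed, and put $h=u+v$.

Suppose an algorithm takes finitely many adaptively chosen linear measurements of $(u,v)$, either exact or with independent Gaussian noise. The posterior is Gaussian, and is the same as if the measurements had been fixed in advance. Let $\hat u_j$ be the posterior mean of $u$ after $j$ measurements. Let $s_i$ be $\delta^2$ minus the final posterior variance of $u_i$.

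**Lemma 12.** *Suppose that $\delta,\zeta\to0$, $\delta^2d\to\infty$ and $\mathbb E\sum_i\sqrt{s_i}=o(\delta^2d)$. Then $\max_j\|\hat u_j\|_1=o(\delta^2d)$ in probability. Moreover, the event $\langle u,X\rangle\ge\delta^2d/2$ has probability $o(1)$ when $X$ is the algorithm's output, and probability $1-o(1)$ when $X\sim\mu_{\tanh h}$.*

*Proof.* The change in posterior covariance caused by a measurement is known before its value is seen. So $s_i$ is the predictable quadratic variation of the martingale $(\hat u_{j,i})_j$. The inequality $\mathbb E\max_j|M_j|\le3\,\mathbb E\langle M\rangle^{1/2}$ for square-integrable martingales started at zero (Lenglart, 1977) gives the first claim.

For any $y\in K$ chosen after $j$ measurements, $\langle u,y\rangle$ is conditionally Gaussian. Its mean is at most $\|\hat u_j\|_1$ in absolute value, and its variance is at most $\delta^2d$. This proves the claim about the output.

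If $X\sim\mu_{\tanh h}$, the products $u_iX_i$ are independent with variance at most $\delta^2$. Gaussian integration by parts gives $\mathbb Eu_iX_i=\delta^2\,\mathbb E\operatorname{sech}^2h_i=(1-o(1))\delta^2$. Chebyshev's inequality finishes the proof. ∎

Fix smooth functions $w,\chi:\mathbb R\to[0,1]$ such that:

- $w=1$ on $[-1/4,1/4]$ and $w=0$ outside $(-1/2,1/2)$;
- $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.

Define
$$W(z)=\sum_iw(z_i),\qquad\psi_r(t)=\int_0^t\chi(|t'|/r)\,dt'.$$
With $\phi$ from Section 3.1, at most $W(z)$ entries of $\phi'(z)$ are nonzero. The function $\psi_r$ is the identity on $[-r,r]$, and $|\psi_r|\le2r$, $0\le\psi_r'\le1$ and $|\psi_r''|\le C/r$.

**Lemma 13.** *If $r\to\infty$ and $\|h\|_\infty^2\le Cr/(d\ell)$, then the energy $x\mapsto\psi_r(\langle h,x\rangle)$ has $\max_{ij}A_{ij}=o(1/d)$. Its target is at distance $o(1)$ from $\mu_{\tanh h}$.*

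*Proof.* The first claim follows from $A_{ij}\le|h_ih_j|\sup|\psi_r''|$.

Since $\|h\|^2=o(r)$, Chebyshev's inequality shows that $\mu_{\tanh h}$ puts mass $1-o(1)$ on $|\langle h,x\rangle|\le r$. On that set the two unnormalized weights agree. Where $\langle h,x\rangle>r$, truncation lowers the weight. Where $\langle h,x\rangle<-r$, the truncated weights total at most $2^de^{-r}$, while $\sum_xe^{\langle h,x\rangle}\ge2^d$. ∎

### F.2. Proof of (i) and (iii)

In both parts $v=0$, so $h=u$. All measurements are exact, and $s_i=\delta^2\Pi_{ii}$, where $\Pi$ is the orthogonal projection onto the span of the measured directions. With probability $1-o(1)$, $\|h\|_\infty\le2\delta\sqrt\ell$.

For (i), take $\delta=1/\ell$ and $U(z)=\langle h,\phi(z)\rangle$. The partial derivatives and the Hessian norm are $o(1)$, and $\pi=\mu_{\tanh h}$. A discrete query is one linear measurement. Thus
$$\sum_i\sqrt{s_i}\le\delta\sqrt{dq}=o(\delta^2d),$$
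and Lemma 12 applies.

For (iii), take $r=d^{1/3}$, $k_0=r\ell$, $\delta^2=r/(d\ell^2)$ and
$$U(z)=\chi\big(W(z)/k_0\big)\,\psi_r\big(\langle h,\phi(z)\rangle\big).$$
Lemma 13 describes the target, and $|\partial_iU|\le C(r/k_0+\|h\|_\infty)=o(1)$.

A nonnegative function with bounded second derivative satisfies $(w')^2\le Cw$. Where $W\le2k_0$, we therefore have $\|\nabla W\|^2\le Ck_0$ and $\|h\odot\phi'\|^2\le Ck_0\|h\|_\infty^2$. Elsewhere $U$ vanishes. Differentiating twice gives
$$\|\nabla^2U\|\le C\big(r/k_0+\|h\|_\infty+k_0\|h\|_\infty^2/r\big)=o(1).$$

Each answer is determined by $\langle h,\phi(z)\rangle$ and at most $2k_0$ coordinates of $h$. At most $2qk_0$ coordinates are revealed in all, and the remaining diagonal entries of $\Pi$ sum to at most $q$. Hence
$$\sum_i\sqrt{s_i}\le\delta\big(2qk_0+\sqrt{dq}\big)=o(\delta^2d),$$
and Lemma 12 applies again. ∎

### F.3. Proof of (ii)

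The small field $u$ will disappear from the gradient once a query has about $d^{1/3}$ interior coordinates. The larger field $v$ masks $u$ in the energy values, and itself disappears at about $d^{2/3}$ interior coordinates. We first treat noisy gradients, and then realize the noise as the exact gradient of a function.

**The construction.** Set
$$r=d^{2/3},\quad k_1=d^{1/3},\quad k_2=d^{2/3}\ell,\quad\delta^2=\frac\ell d,\quad\zeta^2=\frac r{d\ell^2},\quad\sigma=\frac1\ell.$$
Let $\mathcal G$ be the event that $\|u\|_\infty\le2\delta\sqrt\ell$ and $\|v\|_\infty\le2\zeta\sqrt\ell$. It has probability $1-o(1)$.

Write $\chi_n=\chi(W(z)/k_n)$ for $n=1,2$, and define
$$t(z)=\langle h,\phi(z)\rangle,\qquad Y=t-(1-\chi_1)\,\psi_{3\ell}(\langle u,\phi\rangle),\qquad V=\chi_2\,\psi_r(Y).$$
On $\Theta$ we have $V(x)=\psi_r(\langle h,x\rangle)$, so Lemma 13 applies on $\mathcal G$. Differentiation gives $\nabla V=a+b\,\nabla W$, where
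$$a=\chi_2\,\psi_r'(Y)\,\big[h-(1-\chi_1)\psi_{3\ell}'(\langle u,\phi\rangle)\,u\big]\odot\phi',$$
$$b=\frac{\chi'(W/k_2)}{k_2}\,\psi_r(Y)+\chi_2\,\psi_r'(Y)\,\frac{\chi'(W/k_1)}{k_1}\,\psi_{3\ell}(\langle u,\phi\rangle).$$
On $\mathcal G$, both $\|a\|_\infty$ and $|b|$ are $o(1)$, uniformly in $z$.

At a point $z$, the *noisy oracle* returns $t(z)$ and two independent samples from $\mathcal N\big((a(z),b(z)),\sigma^2I_{d+1}\big)$. The *ideal oracle* does the same with $(a,b)$ replaced by
$$\tilde a=\omega\odot v,\qquad\tilde b=\frac{\chi'(W/k_2)}{k_2}\,\psi_r(t),\qquad\text{where }\omega=\chi_2\,\psi_r'(t)\,\phi'.$$

**The ideal oracle.** Once $t$ is revealed, $\omega$ and $\tilde b$ are known. Each query is therefore one exact linear measurement of $u+v$, followed by noisy coordinate measurements of $v$ with $\|\omega\|^2\le Ck_2$.

Given the coordinate measurements alone, $v$ has a diagonal precision matrix $\Omega$ with
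$$\operatorname{tr}\Omega\le d/\zeta^2+Cqk_2/\sigma^2\le Cd^{4/3}\ell^2.$$
Let the columns of $\Phi$ be a basis for the span of the queried vectors $\phi(z)$. The exact measurements reveal $\Phi^\top u$ with Gaussian noise of covariance $\Phi^\top\Omega^{-1}\Phi$. The posterior precision of $u$ is thus
$$\delta^{-2}I+\Phi(\Phi^\top\Omega^{-1}\Phi)^{-1}\Phi^\top=\delta^{-2}I+\Omega^{1/2}\,\Pi\,\Omega^{1/2},$$
where $\Pi$ is an orthogonal projection of rank at most $q$.

Every positive definite matrix $M$ satisfies $(M^{-1})_{ii}\ge1/M_{ii}$, so $s_i\le\delta^4\Omega_{ii}\Pi_{ii}$. By Cauchy–Schwarz, on every run,
$$\sum_i\sqrt{s_i}\le\delta^2\sqrt{q\operatorname{tr}\Omega}\le C\delta^2d\,\ell^{-3/2}.$$
Since $\delta^2d=\ell$, Lemma 12 shows that the output $X$ satisfies
$$\mathbb P\big(\langle u,X\rangle\ge\ell/2\big)=o(1).\tag{13}$$

Call a query *far* if $|\langle u,\phi(z)\rangle|>3\ell$. With probability $1-o(1)$, $\|\hat u_j\|_1\le\ell$ for all $j$. Whenever this bound holds, the next query is far with conditional probability at most $2e^{-2\ell}$. So a far query occurs with probability $o(1)$.

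**The noisy oracle.** Fix $(u,v)\in\mathcal G$. At a query that is not far, the bracket in $a$ equals $v+\chi_1u$. Since $|Y-t|\le6\ell$,
$$\|a-\tilde a\|^2+|b-\tilde b|^2\le C\Big(\frac{\ell^2}{r^2}\,k_2\|v\|_\infty^2+k_1\|u\|_\infty^2+\frac{\ell^2}{k_1^2}\Big)\le C\ell^2d^{-2/3}.$$
Consider the hybrid oracle that is ideal at far queries and noisy at all others. By the chain rule, its transcript has divergence at most
$$Cq\,\ell^2d^{-2/3}/\sigma^2\le C/\ell$$
from the ideal transcript. By Pinsker's inequality, the hybrid oracle also satisfies (13) and receives a far query with probability $o(1)$. It agrees with the noisy oracle until the first far query. Hence (13) holds for every algorithm that makes $q$ calls to the noisy oracle.

**Realizing the noise.** Now fix $d$ and let $\epsilon>0$ be sufficiently small in terms of $d$. Constants $C_d$ may depend on $d$ but not on $\epsilon$ or on $(u,v)\in\mathcal G$.

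Tile $\mathbb R^d$ by a grid of closed cubes of side $\epsilon$ with a uniformly random offset. Call a cube *active* if it meets $K$ and contains no point of $\Theta$.

For each active cube $Q$, with center $z^Q$, define smooth random functions $G_{Q,0},\dots,G_{Q,d}$ on $\mathbb R$ as follows.

- Their values at the nodes of a fixed, much finer grid $\epsilon'\mathbb Z$ are independent.
- A node of $G_{Q,0}$ has mean $b(z^Q)$, and a node of $G_{Q,i}$ has mean $a_i(z^Q)$.
- The noise at each node is $\mathcal N(0,\sigma^2)$, conditioned to have absolute value at most $4/\sqrt\ell$.
- Between two adjacent nodes, we interpolate their values with a fixed smooth partition of unity.

Put
$$V_Q(z)=V(z^Q)+\sum_{i=1}^d\int_{z_i^Q}^{z_i}G_{Q,i}+\int_{W(z^Q)}^{W(z)}G_{Q,0}.$$
Without the noise, $V_Q$ has the same value and gradient as $V$ at $z^Q$. By the law of large numbers, the integrals of the noise tend uniformly to zero in probability as $\epsilon'\to0$. There are finitely many active cubes, so we can choose $\epsilon'$ such that, with probability at least $1-\epsilon$ on $\mathcal G$,
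$$\sup_Q|V_Q-V|\le C_d\epsilon^2\quad\text{for every active }Q.\tag{14}$$

Let $\theta_Q$ be a smooth $[0,1]$-valued cutoff supported in the interior of $Q$. Choose it equal to $1$ at distance at least $\epsilon^{3/2}$ from $\partial Q$, with $\|\nabla\theta_Q\|\le C_d\epsilon^{-3/2}$. The hard energy is
$$U=V+\sum_{Q\text{ active}}\theta_Q\,(V_Q-V).$$
It is smooth and equals $V$ on $\Theta$. On $\mathcal G$ and (14), within each active cube,
$$|\partial_iU|\le\max\{|\partial_iV|,|\partial_iV_Q|\}+C_d\sqrt\epsilon\le L.$$
Elsewhere in $K$ we have $U=V$. So $U$ is admissible with probability $1-o(1)$.

**Simulating its oracle.** An energy value at $x\in\Theta$ is $\psi_r(t(x))$, which the noisy oracle provides.

Consider a gradient query $z$ at distance more than $\epsilon^{3/2}$ from all cube boundaries. If its cube contains a point of $\Theta$, the answer is $0$, because $V$ is constant on that cube. Otherwise,
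$$\partial_iU(z)=G_{Q,i}(z_i)+G_{Q,0}(W(z))\,w'(z_i).$$
This involves at most two nodes of each function.

A simulator draws the offset and answers every query by these rules. It reuses the nodes it has already filled, and fills new nodes from the two samples that the noisy oracle returns at $z$. The simulation differs from the true interaction in three ways.

1. It omits the conditioning of the noise. This costs $O(qd\cdot d^{-8})$ in total variation.
2. It uses means at $z$ in place of $z^Q$. This costs at most $C_d\epsilon$.
3. It may answer incorrectly within $\epsilon^{3/2}$ of a cube boundary.

To bound the third error, fix all randomness in the simulation except the offset. The offset affects an answer only through which of at most $q+1$ cases occurs: the query's cube contains a point of $\Theta$, is the cube of a specified earlier query, or is new. Over all offsets, at most $q(q+1)^q$ query points can therefore arise. Each of them is within $\epsilon^{3/2}$ of a boundary with probability at most $2d\sqrt\epsilon$. So the third error also tends to zero with $\epsilon$.

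The algorithm together with the simulator makes $q$ calls to the noisy oracle. Thus (13) also holds when the algorithm runs on the exact oracle of $U$. By Lemmas 12 and 13, the same event has probability $1-o(1)$ for a true sample from $\pi$. The average total variation error is therefore $1-o(1)$. ∎

## G. Discussion and Future Work

Two gaps remain. Over all Dobrushin targets, including sparse ones, we place the optimal exponent between $2/3$ and $3/4$ without determining it. For diffuse targets, the matching lower bound uses a rapidly oscillating extension and allows energy values only at discrete states. If the extension must also have a Lipschitz gradient, or if energies may be evaluated inside the cube, our bounds leave the exponent between $1/3$ and $2/3$.

The constants and the $d^{o(1)}$ factors have not been optimized. It would be useful to extend the residual walk to categorical variables, and to test whether it helps at the dimensions of current energy-based models.
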